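# Solving Optimal Switching Problems with Polylogarithmically Many Policy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted decision problems in which an uncontrolled Markov chain drives a controlled component with $K$ possible values. Optimal stopping is the case $K=1$. For discount factor $\alpha$ and horizon $H=1/(1-\alpha)$, we give an algorithm that finds the optimal value function within $\epsilon$ using $(c\log H)^{6K-1}\log(H/\epsilon)$ policy evaluations, where $c$ is an absolute constant. The bound does not depend on the chain or on the number of controls. For each fixed $K$, it yields a nearly linear time algorithm when the chain is given explicitly. When the chain can only be simulated, it yields an algorithm that is quasi-polynomial in $H/\epsilon$ on an arbitrary state space.

## 1 Introduction

In an optimal switching problem, a decision maker observes a Markov chain that he cannot influence, and operates a system that can be in one of $K$ modes. His controls determine the rewards and the transitions between modes, and may also end the operation. Examples are the opening and closing of a mine or a power plant (Brennan and Schwartz [BS85], Carmona and Ludkovski [CL08]), and storage or inventory control under random prices and demands. Such models are also known as decision problems with exogenous inputs. The chain is typically very large, and the horizon is long when decisions are frequent.

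With one mode we obtain optimal stopping. Its Q-factor mapping is a contraction in a weighted Euclidean norm (Tsitsiklis and Van Roy [TV99]), and Yu and Bertsekas [YB07] used this fact to carry a least squares method for evaluating one policy over to the optimization problem. Their paper raises two issues. One is how much more the nonlinear Bellman equation must cost than the linear equation of a fixed policy. The other, raised in their conclusions, is how far one can go beyond stopping, given that the Euclidean contraction is rarely available.

We show that optimization costs only polylogarithmically more than policy evaluation for every fixed number of modes. No Euclidean contraction, reversibility, or mixing assumption is needed. The number of switches is unrestricted, and the mode transitions may be random. There are two consequences, for fixed $K$.

- A problem of size $m$ can be solved in $m\cdot\mathrm{polylog}(mH/\epsilon)$ operations. The earlier bounds known to us are polynomial in $H$, as for value iteration and its variance-reduced forms [SWWY18], or superlinear in the size of a sparse problem, as for interior point methods [BLL+21]. Nearly linear time was obtained by Chen, Peng, and Wang [CPW21] for a symmetric obstacle problem, which corresponds to stopping a reversible chain.
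- Given only a simulator of the chain, the optimal value at a state can be estimated from $\exp(\mathrm{polylog}(H/\epsilon))$ samples, without basis functions. Sparse sampling (Kearns, Mansour, and Ng [KMN02]) is also independent of the state space, but is exponential in $H$. For stopping, Chen and Goldberg [CG18] obtained a bound that is polynomial in the horizon for fixed $\epsilon$, but exponential in a power of $1/\epsilon$.

The main idea is to simulate a reference trajectory that follows the current policy. Any other trajectory decomposes into excursions from the reference, and during an excursion only $K-1$ modes are available. Selecting the excursions resembles packing intervals on a line. We solve this selection problem within a logarithmic factor by repeatedly doubling prices.

Several ingredients have precedents. Multiplicative price updates are used in parallel algorithms for packing and covering (Luby and Nisan [LN93]). Our outer iteration scales reduced costs as in Gabow [Gab85], with a state-dependent analogue of the parameter $\lambda$ of Bertsekas and Ioffe [BI96]. Restart problems were used for the Gittins index by Katehakis and Veinott [KV87]. An induction that loses logarithmic factors per unit of width appears in the work of Brody and Verbin [BV10] on branching programs.

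Section 2 defines the model and states the main theorem. Section 3 develops the pricing algorithm and treats problems in which the operation cannot be ended. Section 4 removes this restriction. Section 5 completes the proof, derives the two consequences, and compares the method with others.

## 2 Optimal Switching Problems

The *exogenous states* are $i=1,\dots,n$. We are given numbers $a_{ij}\ge0$ with $\sum_j a_{ij}\le\alpha<1$. For a chain with transition probabilities $p_{ij}$, we take $a_{ij}=\alpha p_{ij}$. Since $\alpha$ is only an upper bound, we may assume that $H=1/(1-\alpha)\ge2$.

A *state* is a pair $s=(i,k)$, where $k\in\{1,\dots,K\}$ is the *mode*. At $s$ we choose a control $u$ from a nonempty finite set $U(s)$ and receive a reward $g(s,u)$. The mode then becomes $l$ with probability $q(l\mid s,u)$. With the remaining probability
$$h(s,u)=1-\sum_l q(l\mid s,u)\ge0$$
we *exit*, and receive nothing further. After the mode transition, the exogenous state moves. The *size* $m$ of the problem is $n$, plus the number of nonzero $a_{ij}$, plus the number of state-control pairs.

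For a function $V$ on the states, define
$$(AV)(i,l)=\sum_j a_{ij}V(j,l),\qquad (P_uV)(s)=\sum_l q(l\mid s,u)(AV)(i,l),$$
$$(TV)(s)=\max_{u\in U(s)}\big\{g(s,u)+(P_uV)(s)\big\}.$$
The optimal value function $V^*$ is the fixed point of $T$. For a stationary policy $\mu$, we write $g_\mu,q_\mu,h_\mu,P_\mu$ for the corresponding data, and set $T_\mu V=g_\mu+P_\mu V$ and $V_\mu=(I-P_\mu)^{-1}g_\mu$.

Inequalities between functions are componentwise, $\|\cdot\|$ is the sup-norm, and scalars also denote constant functions. Unless stated otherwise, $|g|\le1$, so that $\|V^*\|,\|V_\mu\|\le H$.

We call $V$ an *upper solution* for a mapping $F$ if $V\ge FV$. We will often use the following standard comparison principle.

**Lemma 1.** *Let $F$ be monotone, with $F(V+c)\le FV+\alpha c$ for all scalars $c\ge0$. Then $F$ is a sup-norm contraction, with a fixed point $V_F$. Every upper solution is at least $V_F$. If $V\le FV+c$ with $c\ge0$, then $V\le V_F+Hc$.*

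*Proof.* The contraction property follows from $V\le V'+\|V-V'\|$. Iterating the two inequalities gives $V\ge F^tV$ and $V\le F^tV+(1+\dots+\alpha^{t-1})c$, respectively. Let $t\to\infty$. □

If $\|\tilde V-V\|\le c$ and $\mu$ is greedy for $\tilde V$, that is, $T_\mu\tilde V=T\tilde V$, then
$$T_\mu V\ge TV-2c. \tag{1}$$
In particular, an approximation of $V^*$ within $\epsilon/(2H)$ gives an $\epsilon$-optimal policy.

Because the chain is uncontrolled, we also have
$$T(V+d)\le TV+Ad\qquad\text{if $d\ge0$ depends only on the exogenous state.} \tag{2}$$
This property takes the place of the Euclidean contraction.

Let $\ell$ be the least positive integer with $2^\ell\ge600\,\ell H^3$, and set
$$\delta=2H\,2^{-\ell},\qquad \eta=7\ell H\delta,\qquad \zeta=\frac{\delta}{9H}. \tag{3}$$
Then $\ell=O(\log H)$, $1/\zeta\le H^{O(1)}$, and $7H\eta\le1/6$. A *policy evaluation* is the computation of $(I-P_\mu)^{-1}y$, for a given policy $\mu$ and vector $y$, with error at most $\zeta\|y\|$. The policy may belong to an auxiliary switching problem with the same $\alpha$.

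**Theorem 1.** *There is an absolute constant $c$ such that, for every switching problem with $K$ modes and every $\epsilon\in(0,1)$, the algorithm of Section 4.2 finds $V^*$ within $\epsilon$ using at most*
$$N_K=(c\log H)^{6K-1}\log(H/\epsilon)$$
*policy evaluations. Each is for a problem with at most $K$ modes and size at most $(K!)^4m$. The remaining work is $(2K)^{O(K)}mN_K$ arithmetic operations.*

## 3 An Excursion Pricing Algorithm

We proceed by induction on $K$. By a *call* we mean the solution, within $\delta/3$, of a problem with $K-1$ modes and rewards bounded in absolute value by $4H^2$. For $K=1$ a call requires no work.

### 3.1 Excursions from a Reference Trajectory

Fix a policy $\mu$ and a function $Y$ on the states, with $0\le Y\le1$. Imagine a reference trajectory that follows $\mu$ along the same exogenous path as our own. We see its next mode before choosing our control. If it exits, we receive $Y$ at our current state and finish.

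Values now depend on the mode $r$ of the reference, so we work with families $\mathbf V=(V^1,\dots,V^K)$ of functions on the states. Define
$$(F\mathbf V)^r(i,k)=\sum_{r'}q_\mu(r'\mid i,r)\,(TV^{r'})(i,k)+h_\mu(i,r)\,Y(i,k). \tag{4}$$
For a function $G$ on the states, let $\mathcal EG$ be the family $\mathbf V$ that solves
$$V^r(i,r)=G(i,r),\qquad V^r(i,k)=(F\mathbf V)^r(i,k)\quad\text{for }k\ne r, \tag{5}$$
and let
$$(\mathcal MG)(i,r)=(F\mathcal EG)^r(i,r).$$
Thus $\mathcal MG$ is the value of the best excursion that starts on the reference and is paid $G$ when it next meets the reference.

Lemma 1 applies to the right-hand side of Eq. (5). Hence $\mathcal EG$ is well defined, and $\mathcal E$ and $\mathcal M$ are monotone. They are also nonexpansive, because for $c\ge0$ the family $\mathcal EG+c$ is an upper solution of Eq. (5) with $G$ replaced by $G+c$.

**Lemma 2.** *Suppose that $\|G\|\le3H^2$ and that $G$ is known within $\delta/3$. Then one call, on a problem of size at most $K^3m$, gives $\mathcal EG$ and $\mathcal MG-G$ within $\delta$.*

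*Proof.* Consider a problem with exogenous states $(i,r,r')$, in which the transition to $(j,r',r'')$ has weight $a_{ij}q_\mu(r''\mid j,r')$. The row sums are at most $\alpha$.

At $(i,r,r')$, the current modes are the indices $k\ne r$ and the next modes are the indices $l\ne r'$, each set numbered in increasing order. This numbering is consistent because every successor has middle index $r'$. The controls are $u\in U(i,k)$, the mode transition probabilities are $q(l\mid i,k,u)$, and the reward is
$$g(i,k,u)+q(r'\mid i,k,u)(AG)(i,r')+\sum_{l\ne r'}q(l\mid i,k,u)\sum_j a_{ij}h_\mu(j,r')Y(j,l).$$

Let $\mathbf V=\mathcal EG$. Substituting Eq. (5) into the definition of $TV^{r'}$ shows that
$$X(i,r,r',k)=(TV^{r'})(i,k)$$
satisfies Bellman's equation for this problem. So $X$ is its optimal value function, and $\mathbf V$ is recovered from $X$ by the averaging in Eq. (4).

When $G$ is replaced by its approximation, the rewards are still bounded by $4H^2$. By nonexpansiveness, the call gives $\mathcal EG$ and $\mathcal MG$ within $2\delta/3$. □

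For a nonnegative *price* function $\rho$ on the states, define
$$G_\rho=(I-P_\mu)^{-1}(g_\mu+\rho),\qquad e_\rho=\mathcal MG_\rho-G_\rho.$$
One may view $\rho$ as a subsidy for following the reference, which is forgone during an excursion. Then $e_\rho$ is the profit of the best excursion. The next lemma shows that raising prices never raises a profit, wherever the excursion starts or ends.

**Lemma 3.** *If $\rho'\ge\rho\ge0$, then*
$$e_{\rho'}\le e_\rho-(\rho'-\rho). \tag{6}$$
*Furthermore, $e_\rho\le2H-\rho$.*

*Proof.* Let $\Delta=G_{\rho'}-G_\rho$. Then $\Delta\ge0$ and $\Delta-P_\mu\Delta=\rho'-\rho\ge0$. Let $\mathbf V=\mathcal EG_\rho$, and define
$$\tilde V^r(i,k)=V^r(i,k)+\Delta(i,r).$$
For fixed $r$, the added term depends only on $i$. Equations (2) and (4) therefore give
$$(F\tilde{\mathbf V})^r(i,k)\le(F\mathbf V)^r(i,k)+(P_\mu\Delta)(i,r). \tag{7}$$
For $k\ne r$, the right-hand side is at most $\tilde V^r(i,k)$. Also $\tilde V^r(i,r)=G_{\rho'}(i,r)$. Hence $\mathcal EG_{\rho'}\le\tilde{\mathbf V}$ by Lemma 1. Taking $k=r$ in Eq. (7) yields $\mathcal MG_{\rho'}\le\mathcal MG_\rho+P_\mu\Delta$, which is Eq. (6).

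At zero price we have $G_0=V_\mu$. The constant family $H$ satisfies $FH\le H$ and is an upper solution of Eq. (5) for $G=V_\mu$. Thus $\mathcal MV_\mu\le H$ and $e_0\le2H$. The second assertion now follows from Eq. (6). □

### 3.2 Algorithm

The pricing algorithm starts with $\rho_0=\delta$ and with $S_{-1}$ equal to the set of all states. For $t=0,\dots,\ell-1$, it computes $\tilde e_t$ within $\delta$ of $e_{\rho_t}$, and sets
$$S_t=\{s\in S_{t-1}\mid\tilde e_t(s)>\delta\},\qquad \gamma_t=2^t\delta\,\mathbf 1_{S_t},\qquad \rho_{t+1}=\rho_t+\gamma_t.$$
By induction, $\rho_t=2^t\delta$ on $S_{t-1}$. So the price at a state is doubled for as long as a profitable excursion is detected there. Finally, define
$$\overline G=G_{\rho_\ell+2\delta},\qquad \underline G=\max_{0\le t<\ell}G_{\gamma_t},\qquad \overline{\mathbf V}=\mathcal E\overline G,\qquad Z=\max_r(\mathcal E\underline G)^r.$$

These four objects are defined exactly by the sets $S_t$, although we compute them only approximately. Every price used satisfies $\|g_\mu+\rho\|\le3H$, so one policy evaluation gives $G_\rho$ within $\delta/3$. By Lemma 2, $O(\ell)$ policy evaluations and $O(\ell)$ calls suffice to run the algorithm and obtain $\overline{\mathbf V}$ and $Z$ within $\delta$.

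**Proposition 1.** *The outputs of the pricing algorithm have the following properties.*

*(i) $\overline{\mathbf V}\ge F\overline{\mathbf V}$.*

*(ii) $Z\le\max\{TZ,Y\}$. If $h_\mu\equiv0$, then $Z\le TZ$.*

*(iii) $\overline G-V_\mu\le\ell\,(Z-V_\mu)+3H\delta$.*

*Proof.* (i) By Eq. (5), it suffices to show that $e_{\rho_\ell+2\delta}\le0$. If $s\in S_{t-1}\setminus S_t$ for some $t$, then $e_{\rho_t}(s)\le2\delta$, and the claim follows from Eq. (6). Otherwise $s\in S_{\ell-1}$, so $\rho_\ell(s)=2^\ell\delta=2H$, and the second part of Lemma 3 applies.

(ii) Outside $S_t$ we have $G_{\gamma_t}=T_\mu G_{\gamma_t}$. Since $\gamma_t\le\rho_t$, Eq. (6) gives $e_{\gamma_t}\ge e_{\rho_t}>0$ on $S_t$. Hence $G_{\gamma_t}\le\max\{T_\mu G_{\gamma_t},\mathcal MG_{\gamma_t}\}$, and by monotonicity,
$$\underline G\le\max\{T_\mu\underline G,\ \mathcal M\underline G\}.$$
Let $\mathbf V=\mathcal E\underline G$. Since $Z(i,k)\ge V^k(i,k)=\underline G(i,k)$, we have $T_\mu\underline G\le TZ$. Thus $V^r\le\max\{TZ,(F\mathbf V)^r\}$ at all states. By Eq. (4), $(F\mathbf V)^r$ is at most a convex combination of $TZ$ and $Y$, in which $Y$ has weight $h_\mu$. Take the maximum over $r$.

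(iii) By linearity,
$$\overline G-V_\mu=3\delta(I-P_\mu)^{-1}1+\sum_{t<\ell}(G_{\gamma_t}-V_\mu),$$
and $G_{\gamma_t}\le\underline G\le Z$ for each $t$. □

### 3.3 Convergence for Problems without Exit

Suppose that $h\equiv0$. Given a policy $\mu$, run the pricing algorithm with $Y=0$, and let the next policy $\mu'$ be greedy for the computed approximation of $Z$.

**Proposition 2.** *If $h\equiv0$, then*
$$V^*-V_{\mu'}\le\Big(1-\frac1\ell\Big)(V^*-V_\mu)+5H\delta. \tag{8}$$
*Consequently, $V^*$ can be found within $\eta$ by $O(\ell^3)$ policy evaluations and $O(\ell^3)$ calls.*

*Proof.* Let $W=\min_r\overline V^r$. Proposition 1(i) and Eq. (4) give $\overline V^r\ge TW$ for every $r$. So $W$ is an upper solution for $T$, and $V^*\le W\le\overline G$. By Prop. 1(iii),
$$Z-V_\mu\ge\frac1\ell\,(V^*-V_\mu-3H\delta).$$
By Prop. 1(ii) and Eq. (1), $Z\le T_{\mu'}Z+2\delta$, so $V_{\mu'}\ge Z-2H\delta$. These two inequalities imply Eq. (8).

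After $\ell^2$ iterations from any policy, the error is at most $2He^{-\ell}+5\ell H\delta\le\delta+5\ell H\delta$. Evaluating the last policy adds at most $\delta$, and the total is at most $\eta$. □

## 4 Problems with Exit

Proposition 2 does not close the induction, because the problems of Lemma 2 have exits even if the original problem has none. The difficulty is that a reference may exit long before an optimal trajectory does, and then it carries little information. We therefore choose a reference that lives as long as possible.

### 4.1 Upper Solutions for Nonnegative Rewards

**Lemma 4.** *Suppose that $g\ge0$, and let $W$ satisfy $W\ge TW$ and $W\ge Y$. Then, for any $\mu$, the pricing algorithm gives*
$$0\le\overline V^r\le\ell W+3H\delta,\qquad r=1,\dots,K.$$

*Proof.* Nonnegativity follows from that of $g$, $Y$, and $\overline G$. By Prop. 1(ii) and Lemma 1, applied to the mapping $V\mapsto\max\{TV,Y\}$, we have $Z\le W$. Since $V_\mu\ge0$, Prop. 1(iii) gives $\overline G\le W'$, where $W'=\ell W+3H\delta$.

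Because $g\ge0$, we have $TW'\le\ell\,TW+3H\delta\le W'$. Also $W'\ge Y$. Thus $(W',\dots,W')$ is an upper solution of Eq. (5) for $G=\overline G$, and so it dominates $\overline{\mathbf V}$. □

**Proposition 3.** *Suppose that $g\ge0$ and $T1\le1$. With $O(\ell^3)$ policy evaluations and $O(\ell^3)$ calls, we can compute a function $\Psi$ such that*
$$T\Psi\le\Psi,\qquad 0\le\Psi\le1,\qquad \Psi\le\tfrac23+\ell^2V^*. \tag{9}$$

The proof adds two bounds. One covers the reward collected during two successive lives of the reference. The other certifies that no trajectory outlasts both lives with probability much greater than $1/2$.

*Proof.* There are four steps.

*(i) Choice of the reference.* Consider a restart problem, in which an exit costs 1 and is followed by re-entry in a mode of our choice. Formally, its controls are pairs $(u,r)$, its reward is $-h(s,u)$, and its mode transition probabilities are $q(l\mid s,u)+h(s,u)\mathbf 1_{\{l=r\}}$. This problem has $K$ modes and no exit.

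Write its optimal value function as $-N$, and let $\beta(i)=\min_l(AN)(i,l)$. Then, for $s=(i,k)$,
$$N(s)=\min_u\Big\{\sum_l q(l\mid s,u)(AN)(i,l)+h(s,u)\big(1+\beta(i)\big)\Big\}. \tag{10}$$
Let $\sigma=\max_{i,k,r}|N(i,k)-N(i,r)|$. By Eq. (10), $N(i,k)$ is a convex combination of numbers in the interval $[\beta(i),\,\beta(i)+\max\{1,\alpha\sigma\}]$. Hence $\sigma\le\max\{1,\alpha\sigma\}$, so $\sigma\le1$.

Use Prop. 2 to compute $\tilde N$ within $\eta$ of $N$. Let $\nu(i)$ minimize $(A\tilde N)(i,\cdot)$, and let $\mu$ attain the minimum in Eq. (10) with $\tilde N$ in place of $N$ throughout. By Eq. (1), applied to the restart problem,
$$\sum_{r'}q_\mu(r'\mid i,r)(AN)(i,r')+h_\mu(i,r)\big(1+(AN)(i,\nu(i))\big)\le N(i,r)+2\eta. \tag{11}$$
From here on, $T$ and $P_u$ refer to the problem in the statement.

*(ii) A bound on survival.* For $p=1,2,3$, define
$$B_p^r(i,k)=\tfrac12\big(p+N(i,r)-N(i,k)\big)+H\eta,$$
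$$C_p^r(i,k)=\tfrac12\big(p+(AN)(i,r)-N(i,k)\big)+\alpha H\eta.$$
Since $\sigma\le1$, we have $B_p^r\ge0$ and $B_3^r\ge1$. For any control $u$ at $(i,k)$, with exit probability $h$, Eq. (10) gives
$$(P_uB_p^r)(i,k)\le\tfrac12\Big((1-h)\big(p+(AN)(i,r)\big)-N(i,k)+h\big(1+\beta(i)\big)\Big)+\alpha H\eta.$$
Because $1+\beta(i)\le p+(AN)(i,r)$, it follows that
$$0\le P_uB_p^r\le C_p^r. \tag{12}$$
For $p=1,2$, Eq. (11) and the identity $1+\alpha H=H$ give
$$\sum_{r'}q_\mu(r'\mid i,r)\,C_p^{r'}(i,k)+h_\mu(i,r)\,C_{p+1}^{\nu(i)}(i,k)\le B_p^r(i,k). \tag{13}$$

*(iii) A bound on the reward.* Run the pricing algorithm twice with the policy $\mu$.

The first run uses $Y_2=T0$, which satisfies $0\le Y_2\le V^*\le1$. Denote its output $\overline{\mathbf V}$ by $\mathbf V_2$, and the computed approximation by $\tilde{\mathbf V}_2$. By Lemma 4, $V_2^r\le\ell V^*+3H\delta$.

The second run uses
$$Y_1(i,k)=\min\big\{1,\ (T\tilde V_2^{\nu(i)})(i,k)+\delta\big\}.$$
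Denote its output by $\mathbf V_1$. For every $c\ge0$, the function $\ell V^*+c$ is an upper solution for $T$. Therefore
$$0\le\min\big\{1,(TV_2^{\nu(i)})(i,k)\big\}\le Y_1(i,k)\le\ell V^*(i,k)+4H\delta. \tag{14}$$
Lemma 4, with $W=\ell V^*+4H\delta$, now gives
$$V_1^r\le\ell^2V^*+\eta. \tag{15}$$

*(iv) Combination.* Define
$$\Phi=\min\Big\{1,\ \min_{p\in\{1,2\},\ r}\big(B_p^r+V_p^r\big)\Big\}.$$
We claim that $T\Phi\le\Phi$. First, $T\Phi\le T1\le1$. Next, by Eq. (12), for $p=1,2$ and every $r'$,
$$T\Phi\le C_p^{r'}+TV_p^{r'}. \tag{16}$$
We also have, for $p=1,2$,
$$(T\Phi)(i,k)\le C_{p+1}^{\nu(i)}(i,k)+Y_p(i,k). \tag{17}$$
For $p=2$, this follows from Eq. (12) and $\Phi\le1\le B_3^{\nu(i)}$. For $p=1$, it follows from Eq. (14), the case $p=2$ of Eq. (16), and the inequalities $T\Phi\le1$ and $C_2^{\nu(i)}\ge0$.

Average Eqs. (16) and (17) with weights $q_\mu(r'\mid i,r)$ and $h_\mu(i,r)$. By Eq. (13), the terms involving $C$ sum to at most $B_p^r$. By Prop. 1(i), the other terms sum to at most $V_p^r$. Hence $T\Phi\le B_p^r+V_p^r$, which proves the claim.

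Taking $p=1$ and $r=k$ in the definition of $\Phi(i,k)$, and using Eq. (15), we get
$$\Phi\le\tfrac12+\ell^2V^*+(H+1)\eta.$$
Our computed quantities give a function $\tilde\Phi$ within $2\eta$ of $\Phi$. Then
$$T(\tilde\Phi+4H\eta)\le\Phi+\alpha(2\eta+4H\eta)\le\tilde\Phi+4H\eta.$$
So $\Psi=\min\{1,\tilde\Phi+4H\eta\}$ is an upper solution, and $\Psi\ge V^*\ge0$. Finally, $\Psi\le\frac12+\ell^2V^*+7H\eta$, and $7H\eta\le1/6$. □

### 4.2 A Scaling Iteration

We now consider an arbitrary problem with $K$ modes. The algorithm maintains an upper solution $W$ for $T$ and a number $R\ge\|W-V^*\|$. It starts from $W=H$ and $R=2H$.

Let $\theta=1/(6\ell^2)$, and define
$$w(s,u)=\frac{W(s)-g(s,u)-(P_uW)(s)}{R}\ge0,\qquad \lambda(s,u)=\frac{\theta}{\theta+w(s,u)}.$$
Form the auxiliary problem with mode transition probabilities $\lambda q$ and rewards $\lambda(1-P_u1)$. Its Bellman mapping is
$$T'V=\max_u\ \lambda\big(1-P_u(1-V)\big).$$
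Its rewards lie in $[0,1]$, and $T'1\le1$. Apply Prop. 3 to it, and use the resulting $\Psi$ to update
$$W^+=W-R\,\theta(1-\Psi),\qquad R^+=\Big(1-\frac1{36\ell^2}\Big)R. \tag{18}$$

**Proposition 4.** *The function $W^+$ is an upper solution for $T$, and $\|W^+-V^*\|\le R^+$.*

*Proof.* Note that $\lambda w=(1-\lambda)\theta$. Let $v=\theta(1-\Psi)\ge0$. From $\Psi\ge T'\Psi$ we obtain, for every control,
$$v\le(1-\lambda)\theta+\lambda P_uv=\lambda(w+P_uv)\le w+P_uv.$$
Thus $W^+-g-P_uW^+=R(w+P_uv-v)\ge0$. So $W^+$ is an upper solution, and $W^+\ge V^*$.

Let $E=(W-V^*)/R$. Then $0\le E\le1$, and $E\le w+P_uE$ for every control. Combining these two upper bounds with weights $1-\lambda$ and $\lambda$ gives
$$E\le(1-\lambda)(1+\theta)+\lambda P_uE.$$
This says that $1-E/(1+\theta)$ is an upper solution for $T'$. The optimal value function of the auxiliary problem is therefore at most $1-E+\theta$. By Eq. (9) and $\theta\ell^2=1/6$,
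$$\frac{W^+-V^*}{R}=E-v\le E-\frac\theta3+\frac{1-E+\theta}{6}\le1-\frac\theta6.$$
Since $\theta/6=1/(36\ell^2)$, the proof is complete. □

## 5 Complexity Analysis

### 5.1 Proof of Theorem 1

By Prop. 4, accuracy $\epsilon$ is reached after $\lceil36\ell^2\log(2H/\epsilon)\rceil$ iterations (18). Each uses $O(\ell^3)$ policy evaluations and $O(\ell^3)$ calls.

We answer a call by dividing its rewards by $4H^2$ and running the same algorithm, with $K-1$ modes, to accuracy $\delta/(12H^2)$. This takes $O(\ell^3)$ iterations. The constants in Eq. (3) are the same at every level of the recursion, since $\alpha$ does not change.

Let $f_K$ be the total number of policy evaluations in one iteration with $K$ modes, including those inside calls. For an absolute constant $c_1$,
$$f_0=0,\qquad f_K\le c_1\ell^3\big(1+\ell^3f_{K-1}\big).$$
Hence $f_K\le(c_2\ell)^{6K-3}$ for an absolute constant $c_2$. Multiplying by the number of iterations gives the bound $N_K$.

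The restart construction multiplies the size by at most $K$, and Lemma 2 multiplies it by at most $K^3$. So every problem in the recursion has size at most $(K!)^4m$. Apart from policy evaluations, the algorithm consists of $O(N_K)$ steps that form problem data, apply Bellman mappings, or operate componentwise. Each costs at most a polynomial in $K$ times the current size. □

**Remark 1.** The sequence of steps depends only on $K$, $H$, and $\epsilon$. Every auxiliary state lies over an exogenous state $i$ of the original problem, and at most $K(K!)^2$ states of any one problem lie over each $i$. A step other than a policy evaluation computes its output over $i$ from data over $i$ and its immediate successors.

### 5.2 Explicitly Given Chains

We use the following result of Ahmadinejad, Jambulapati, Saberi, and Sidford [AJSS19, Theorem 2], implemented with the solver of Cohen et al. [CKK+18].

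> Let $P$ be a nonnegative $d\times d$ matrix with $z$ nonzero entries and row sums at most $1-1/H$. Given $y$ and $\xi\in(0,1)$, a randomized algorithm finds, with probability at least $1/2$, a vector $x$ with $\|y-(I-P)x\|_2\le\xi\|y\|_2$. It uses $(z+d)\log^{O(1)}(dH/\xi)$ arithmetic operations.

Their condition parameter is the larger of the induced $1$-norm and sup-norm of $(I-P)^{-1}$, which here is at most $dH$.

**Corollary 1.** *For a switching problem of size $m$, an $\epsilon$-optimal policy and an approximation of $V^*$ within $\epsilon$ can be computed in an expected number*
$$m\,(2K\log H)^{O(K)}\,(\log m)^{O(1)}\log(H/\epsilon)$$
*of arithmetic operations.*

*Proof.* For a problem of size $m'$, the matrix $P_\mu$ has at most $K^2m'$ nonzero entries. Taking $\xi=\zeta/(H\sqrt d)$ gives a policy evaluation of the required accuracy. The residual can be checked, so we repeat the solver until it succeeds. Now apply Theorem 1 with accuracy $\epsilon/(2H)$, and take a greedy policy. □

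### 5.3 Simulated Chains

Let the exogenous chain now have an arbitrary measurable state space, with measurable problem data and discount factor $\alpha$. This includes non-Markovian processes, with the history as the state. Assume that a simulator draws independent successors of any given exogenous state. Assume also that $U$, $g$, and $q$ can be read at any state, and that $|U(s)|\le M$.

**Corollary 2.** *For every $K$ there is a constant $c_K$ such that, for any state $s$, the value $V^*(s)$ can be estimated within $\epsilon$, with probability at least $2/3$, from*
$$\exp\big(c_K\log^{6K+1}(H/\epsilon)\big)$$
*simulated transitions. The number of arithmetic operations is at most $M$ times this bound.*

*Proof.* We describe a computation on a very large tree, and then show that only a small part of it needs to be performed. Below, "polynomial" means polynomial in $H/\epsilon$ for fixed $K$.

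*(i) A finite problem.* As in [KMN02], consider a tree rooted at the exogenous component of $s$, with depth $d=\lceil H\log(4H/\epsilon)\rceil$. Each nonleaf node has $b\ge2$ independently simulated children. Set $a_{ij}=\alpha/b$ on the edges, and give the leaves zero rows.

For a nonleaf node and a mode $l$, Hoeffding's inequality shows that the average of $V^*(\cdot,l)$ over the children is within $\epsilon/(4H)$ of its conditional mean, except with probability $2\exp(-b\epsilon^2/(32H^4))$. There are at most $Kb^d$ such pairs. For a polynomial $b$, all these estimates hold with probability at least $5/6$. In that event, backward induction shows that the optimal value of the tree problem at the root is within $\alpha^dH+\epsilon/4\le\epsilon/2$ of $V^*$.

*(ii) Policy evaluation by simulation.* Apply Theorem 1 to the tree problem with accuracy $\epsilon/2$. The algorithm has $D=O_K(\log^{6K}(H/\epsilon))$ steps.

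A component of $(I-P_\mu)^{-1}y$ is the expected sum of $y$ along a path of the killed chain $P_\mu$. Such a path has at most $d+1$ states. Estimate the component by averaging $b'$ fresh independent paths. Conditionally on the tree and the earlier steps, the error exceeds $\zeta\|y\|$ with probability at most
$$2\exp\Big(-\frac{b'\zeta^2}{2(d+1)^2}\Big).$$
There are $O_K(Db^{d+1})$ components in all. For a polynomial $b'$, every evaluation is accurate with probability at least $5/6$. (To keep the algorithm defined when an evaluation fails, replace any negative $w$ in Section 4.2 by zero.) Hence the output at $s$ is within $\epsilon$ of $V^*(s)$ with probability at least $2/3$.

*(iii) Computation on demand.* Let the *record* of a node after step $t$ consist of all quantities computed over that node up to that step. By Remark 1 and part (ii), this record can be produced by inspecting at most
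$$L=1+b+K(K!)^2\,b'(d+1)$$
records after step $t-1$.

Compute the final record of the root recursively. Generate nodes and records only when they are requested, and store them for reuse. The output has the same distribution as in the full computation. At most $(L+1)^D$ records are produced, each with at most $b$ simulated transitions and $M$ times a polynomial number of operations. Since $\log L=O_K(\log(H/\epsilon))$, the bound follows. □

Taking the median of $O(\log(1/p))$ independent runs reduces the failure probability to $p$.

### 5.4 Comparison with Other Algorithms

Ordinary policy iteration is guaranteed to reduce the error by the factor $\alpha$ per evaluation. This rate is also the best possible for the larger class of policy mirror descent methods [JPR23]. Slow convergence of policy iteration occurs even with one mode.

**Example 1.** Let the chain move deterministically through $1,\dots,n$ and remain at $n$, where $n=\lfloor H/2\rfloor\ge2$. Continuing costs $1/(2H)$. Stopping pays 1 at state $n$ and 0 elsewhere. Then $V^*(1)\ge\alpha^n-n/(2H)\ge1/4$. Started from the policy that always stops, policy iteration corrects one state per iteration, so its value at state 1 remains 0 for order $H$ iterations.

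A fast method for stopping does not by itself give Theorem 1. The usual reduction of switching to stopping allows one more switch at each round (see [CL08]), and an optimal policy may switch order $H$ times. In our recursion the depth is the number of modes.

The weighted Euclidean contraction used in [TV99, YB07] already fails with two modes. Take $n=1$, zero rewards, and a free choice of the next mode, so that both components of $TV$ equal $\alpha\max\{V(1),V(2)\}$. In any weighted Euclidean norm, let $V$ be the indicator of the mode with smaller weight. The norm of $TV-T0$ is then at least $\sqrt2\,\alpha$ times that of $V$.

Interior point methods depend only polylogarithmically on $H$, but their known iteration bounds are powers of the dimension. For symmetric obstacle problems, Vladu [Vla25] obtains about $n^{1/3}$ linear solves. The number in Theorem 1 does not depend on $n$.

## 6 Conclusions

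When the controlled part of the state has a bounded number of values, Bellman's equation reduces to polylogarithmically many linear equations, whatever the exogenous chain. The reduction rests on Eq. (2), through the monotone dependence of excursion profits on prices. It tolerates inexact evaluations, so it can be combined with fast linear solvers or with simulation.

The result is a complexity bound, and the exponent $6K-1$ is too large for direct use. We do not know whether the exponential dependence on $K$ is necessary, or whether the bound of Corollary 2 can be made polynomial. The analysis does not cover two-player switching games or projected equations with a fixed set of basis functions.

## References

[AJSS19] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, *Perron-Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications*, Proc. SODA, 2019; arXiv:1810.02348.

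[BI96] D. P. Bertsekas and S. Ioffe, *Temporal differences-based policy iteration and applications in neuro-dynamic programming*, Report LIDS-P-2349, MIT, 1996.

[BLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang, *Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances*, Proc. STOC, 2021.

[BS85] M. J. Brennan and E. S. Schwartz, *Evaluating natural resource investments*, J. Business **58** (1985), 135–157.

[BV10] J. Brody and E. Verbin, *The coin problem, and pseudorandomness for branching programs*, Proc. FOCS, 2010.

[CG18] Y. Chen and D. A. Goldberg, *Beating the curse of dimensionality in options pricing and optimal stopping*, arXiv:1807.02227, 2018.

[CKK+18] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, *Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations*, Proc. FOCS, 2018; arXiv:1811.10722.

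[CL08] R. Carmona and M. Ludkovski, *Pricing asset scheduling flexibility using optimal switching*, Appl. Math. Finance **15** (2008), 405–447.

[CPW21] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, Proc. FOCS, 2021; arXiv:2105.14629.

[Gab85] H. N. Gabow, *Scaling algorithms for network problems*, J. Comput. System Sci. **31** (1985), 148–168.

[JPR23] E. Johnson, C. Pike-Burke, and P. Rebeschini, *Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes*, arXiv:2302.11381, 2023.

[KMN02] M. Kearns, Y. Mansour, and A. Y. Ng, *A sparse sampling algorithm for near-optimal planning in large Markov decision processes*, Machine Learning **49** (2002), 193–208.

[KV87] M. N. Katehakis and A. F. Veinott, Jr., *The multi-armed bandit problem: Decomposition and computation*, Math. Oper. Res. **12** (1987), 262–268.

[LN93] M. Luby and N. Nisan, *A parallel approximation algorithm for positive linear programming*, Proc. STOC, 1993.

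[SWWY18] A. Sidford, M. Wang, X. Wu, and Y. Ye, *Variance reduced value iteration and faster algorithms for solving Markov decision processes*, Proc. SODA, 2018.

[TV99] J. N. Tsitsiklis and B. Van Roy, *Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives*, IEEE Trans. Automat. Contr. **44** (1999), 1840–1851.

[Vla25] A. Vladu, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, arXiv:2504.20619, 2025.

[YB07] H. Yu and D. P. Bertsekas, *A least squares Q-learning algorithm for optimal stopping problems*, LIDS Report 2731, MIT, 2006; revised 2007.
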